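# Heterogeneous Mirror Descent with an Unbounded Mirror Map Can Miss the Equilibria of a Routing Game

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Mirror descent dynamics with suitably vanishing learning rates are known to approach the Nash equilibria of a routing game if the populations share their learning rates, or if their Bregman divergences are bounded. We show that one cannot drop both hypotheses. Our game has two populations and four identical parallel links with affine losses. For any $\alpha_1,\alpha_2\in(0,1)$ with $\alpha_1+\alpha_2\ge1$, we construct non-increasing learning rates $t^{-\alpha_k+o(1)}$, initial distributions and a common mirror map for which the potential gap tends to $1/24$. The time averages also stay away from equilibrium. The mirror map is tailored to the example. It is real-analytic and strongly convex on the open simplex and, like the logarithmic barrier, unbounded. The conditions on the rates are sharp: convergence holds for every mirror map if $\alpha_1+\alpha_2<1$, or if the factors $t^{o(1)}$ stay between positive constants.**

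## I. INTRODUCTION

In a routing game, populations of drivers or packets share a congested network. The equilibria minimize a convex potential, and each population observes its own block of the gradient. If each population takes small mirror descent steps, the potential decreases. One therefore expects the dynamics to reach equilibrium even when the populations do not coordinate their learning rates.

In [4], Blum et al. show that sublinear regret implies convergence of the time averages. In [12], Krichene, Krichene and Bayen prove convergence of the mirror descent iterates to the equilibrium set in two cases. In their Theorem 1, all populations use the same vanishing, non-summable rates. In their Theorem 2, each population has its own non-increasing rates, with $\eta_t^k\to0$ and $t\eta^k_t\to\infty$, and the Bregman divergences are bounded. Heterogeneous rates are also treated in [11], for exact power laws, and by Chen and Lu [7], for constant rates.

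The known negative results do not decide whether one of these two hypotheses is needed. Orabona and Pál [13] show that an unbounded divergence can cause linear regret (see also [8]), but their losses are chosen by an adversary. In [5], Bolte and Pauwels design a mirror map whose iterates do not converge on a linear objective, although the objective values still tend to the minimum. Anagnostides et al. prove exponential lower bounds for regularized learning in finite potential games [1], and show that it can fail to approach stationarity on a smooth objective [2]. Their potentials are not convex.

In this paper, we give an example in which a convex quadratic potential converges to a value above its minimum. To our knowledge, it is the first such example for mirror descent with vanishing, non-summable rates. Both rates can be $t^{-1/2+o(1)}$, and the game has an equilibrium in the interior of the strategy space. Our mirror map is unbounded on the open simplex, and we do not claim non-convergence for maps that are finite on the closed simplex, such as the entropy. For the entropy we obtain a finite-horizon lower bound.

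Section II defines the dynamics, and Section III contains the construction. Section IV shows that its conditions on the learning rates are sharp.

### A. The routing game

Each population $k\in\{1,\dots,K\}$ distributes a fixed mass over the paths from its source to its destination. Its distribution $x^k$ lies in a simplex $\Delta^k$. The joint distribution $x$ puts mass $\phi_e(x)$ on edge $e$, which then has loss $c_e(\phi_e(x))$. The functions $c_e$ are positive, increasing and $L$-Lipschitz. The loss of a path is the sum of its edge losses, and $\ell^k(x)$ is the vector of path losses of population $k$. Norms are Euclidean unless stated otherwise, and $v[i]$ is the $i$-th coordinate of $v$.

### B. Nash equilibria and the potential function

The Nash equilibria are the minimizers of
$$f(x)=\sum_e\int_0^{\phi_e(x)}c_e(u)\,du,$$
and $\nabla f=\ell$. Let $f^*=\min f$ and $B(z,x)=f(z)-f(x)-\langle\ell(x),z-x\rangle$. Integrating edge by edge gives
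$$\frac1{2L}\sum_e\big(c_e(\phi_e(z))-c_e(\phi_e(x))\big)^2\le B(z,x)\le\frac L2\sum_e\big(\phi_e(z)-\phi_e(x)\big)^2.\tag{1}$$

### C. The four-link game

In our example, two populations of unit mass share four parallel links, each with loss $1+\phi$. Let $\Delta$ be the probability simplex in $\mathbb R^4$, let $\Delta^\circ$ be its relative interior, and let $V$ be the space of vectors with zero sum. Define the *imbalance* $\rho(x)=x^1+x^2-\frac12\mathbf 1\in V$. Then
$$\ell^1(x)=\ell^2(x)=\rho(x)+\tfrac32\mathbf 1,\qquad f(x)-f^*=\tfrac12\|\rho(x)\|^2.\tag{2}$$
In particular, the pair of uniform distributions is an equilibrium.

## II. MIRROR DESCENT DYNAMICS

**Definition 1** (Mirror map). *A mirror map on a simplex is a differentiable, strongly convex function $\psi$ on its relative interior whose gradient is a bijection onto the space of vectors with zero sum. Its Bregman divergence is $D_\psi(z,x)=\psi(z)-\psi(x)-\langle\nabla\psi(x),z-x\rangle$.*

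The negative entropy, which gives the Hedge algorithm, and the logarithmic barrier are two examples.

---
**Algorithm 1** Mirror descent dynamics with mirror maps $\psi_k$, rates $(\eta^k_t)$ and interior initial distributions $x_1^k$.

**for** $t=1,2,\dots$ **do**: each population $k$ observes $\ell^k(x_t)$ and sets
$$x^k_{t+1}=\arg\min_{x^k}\ \langle\ell^k(x_t),x^k\rangle+\frac1{\eta^k_t}D_{\psi_k}(x^k,x^k_t).$$

---

With $\Pi$ the orthogonal projection onto vectors with zero sum, the update is equivalent to
$$\nabla\psi_k(x^k_{t+1})=\nabla\psi_k(x^k_t)-\eta^k_t\,\Pi\ell^k(x_t).\tag{3}$$

We will obtain our mirror map from exponential weights with a prior on $\Delta$. This correspondence is standard, see [6], [9].

**Lemma 1** (Mirror maps from priors). *Let $\mu$ be a finite measure with support $\Delta$, and let*
$$M(\xi)=\frac{\int z\,e^{\langle\xi,z\rangle}d\mu(z)}{\int e^{\langle\xi,z\rangle}d\mu(z)},\qquad\xi\in\mathbb R^4.$$
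*There is a real-analytic, 1-strongly convex mirror map $\psi$ with $\nabla\psi(M(\xi))=\Pi\xi$.*

*Proof.* The function $\Lambda(\xi)=\log\int e^{\langle\xi,z\rangle}d\mu$ is analytic, with gradient $M(\xi)=M(\Pi\xi)\in\Delta^\circ$. Its Hessian is the covariance of a distribution with support $\Delta$, so it is positive definite on $V$ and at most the identity.

For $x\in\Delta^\circ$, the function $\Lambda(\xi)-\langle\xi,x\rangle$ is strictly convex and coercive on $V$. Its minimizer is the unique $\xi\in V$ with $M(\xi)=x$. Hence $M:V\to\Delta^\circ$ is an analytic diffeomorphism. The conjugate $\psi(x)=\sup_\xi\{\langle\xi,x\rangle-\Lambda(\xi)\}$ has gradient $M^{-1}$, and its Hessian is at least the identity on $V$. ∎

## III. NON-CONVERGENCE OF MIRROR DESCENT DYNAMICS

In the construction, population $k\in\{1,2\}$ puts almost no mass on link $k$. An excess load sits for long periods on link 1 or on link 2. While it is on link 1, population 1 does nearly all of its learning, and so keeps avoiding that link. Population 2 would gain by using link 2, but its learning rate has just dropped, so the period carries little weight for it. The roles are then exchanged.

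The difficulty is that the potential eventually cannot increase. We therefore move the excess through links 3 and 4, in many small steps along which $\|\rho\|$ barely decreases. We then choose a prior that makes the populations take these steps.

Three ingredients have precedents. Turning a vector in small steps with little loss of norm is used for products of projections in [14], [10]. Fitting a mirror map to a desired trajectory is the approach of [5]. A profitable direction that is ignored because of accumulated gradients drives the example in [2].

Fix $\alpha_1,\alpha_2\in(0,1)$ with $A=\alpha_1+\alpha_2\ge1$. In this section, $c$ and $C$ denote positive absolute constants. The integer $m_0$ is sufficiently large in terms of these constants and of $\alpha_1,\alpha_2$.

### A. A reference path

Time is divided into *rounds* $m\ge m_0$. In round $m$, the population $k(m)\in\{1,2\}$ with $k(m)\equiv m\pmod 2$ is the *mover*. The other population, $k(m+1)$, is the *observer*. Put
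$$\nu_i=e_i-\tfrac14\mathbf 1,\qquad R_m=\tfrac13+\tfrac1m,\qquad\bar R_m=\tfrac12(R_{m-1}+R_m),\qquad n_m=m^4.$$
Define $g_m\in V$ by
$$g_m[k(m)]=-\frac{R_m}4+\frac1{m^3},\qquad g_m[k(m-1)]=-\frac{R_{m-1}}4-\frac1{(m-1)^3},\qquad g_m[4]=-\frac{\bar R_m}4 .$$

**Lemma 2** (A slowly descending path). *There are points $r_{m,0},\dots,r_{m,2n_m}\in V$ with*
$$r_{m,0}=g_m,\qquad r_{m,n_m}=R_m\nu_{k(m+1)},\qquad r_{m,2n_m}=g_{m+1},$$
*and an absolute constant $C_1$, such that for $1\le i\le2n_m$,*
$$\begin{aligned}\|r_{m,i-1}-r_{m,i}\|&\le C_1m^{-4},\\ \|r_{m,i-1}\|^2-\|r_{m,i}\|^2&\ge cm^{-6},\\ (r_{m,i-1}-r_{m,i})[k(m)]&=m^{-7}.\end{aligned}\tag{4}$$
*In particular, $\|r_{m,i}\|^2$ decreases to $1/12$ along the path.*

*Proof.* We have $\|\nu_i\|^2=3/4$, and $\langle\nu_i,v\rangle=v[i]$ for $v\in V$. The vector $g_m-\bar R_m\nu_3$ has norm $O(m^{-2})$ and third coordinate $O(m^{-4})$. Thus $\|g_m\|^2=\frac34\bar R_m^2+O(m^{-4})$. From each of the three prescribed points to the next, the squared norm therefore drops by at least $cm^{-2}$, and coordinate $k=k(m)$ drops by exactly $m^{-3}$.

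Describe a point $r\in V$ by $r[k]$, $\|r\|^2$ and its angle about the axis $\mathbb R\nu_k$. Between consecutive prescribed points, interpolate these three quantities linearly in $n_m$ steps, along the shorter angular arc. This gives the last two relations in (4). The squared distance to the axis is $\|r\|^2-\frac43r[k]^2=\frac2{27}+O(1/m)$ throughout. So $r$ is a Lipschitz function of the three quantities, which gives the first relation. ∎

Round $m$ consists of *stages* $(m,i)$, $1\le i\le2n_m$. Each population has a current *plan* in $\Delta$. At the start of stage $(m,i)$, the mover adds $r_{m,i}-r_{m,i-1}$ to its plan.

To initialize, let $\phi=\frac12\mathbf 1+g_{m_0}$ and $h_k=\sum_{m\ge m_0,\,k(m)=k}2m^{-3}$. The plans before the first stage are
$$\big(h_1,\ \phi[2]-h_2,\ *,\ \phi[4]/2\big)\quad\text{and}\quad\big(\phi[1]-h_1,\ h_2,\ *,\ \phi[4]/2\big),$$
where each $*$ makes the coordinates sum to one. These plans add up to $\phi$, so the imbalance of the plans in stage $(m,i)$ is $r_{m,i}$.

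We check that all plans lie in $\Delta^\circ$. The mass of population $k$ on link $k$ decreases strictly to zero. A whole round changes the mover's plan by $g_{m+1}-g_m=O(m^{-2})$. Hence, at the start of every round, its masses on the observer's link, link 3 and link 4 are $\frac5{12},\frac38,\frac5{24}$, up to $O(1/m_0)$. Up to the same error, the corresponding coordinates of $r_{m,i}$ travel out and back along the arc
$$\tfrac1{36}(1,1,1)+\tfrac29\big(\cos(\vartheta-\tfrac{2\pi}3),\ \cos\vartheta,\ \cos(\vartheta+\tfrac{2\pi}3)\big),\qquad0\le\vartheta\le\tfrac{2\pi}3.$$
They fall below their initial values by at most $0,\frac13,\frac19$, so the masses stay positive. We also obtain, for every plan $z$ of population $k$,
$$z[k]\le\tfrac1{12},\qquad z[3-k]\ge\tfrac13.\tag{5}$$

### B. The learning rates

Let $N_{m_0-1}$ be a large integer. For $m\ge m_0$ and $k=k(m)$, put
$$N_m=N_{m-1}\left\lceil\exp\Big(\frac{\alpha_k}Am^5\Big)\right\rceil,\qquad q_m=m^{24}\exp\Big(\frac{\alpha_k}2\Big(1-\frac1A\Big)m\Big).$$
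The hypothesis $A\ge1$ is used only to ensure that $q_m\ge m^{24}$. The first stage starts at $t=1$, and the number of iterations in stage $(m,i)$ is
$$d_{m,i}=\begin{cases}(m-1)^{12}N_{m-1},&i<n_m,\\ m^{20}N_m,&i=n_m,\\ N_m,&i>n_m.\end{cases}$$
We call the long stage $(m,n_m)$ the *hold* $H_m$. Let $I_m$ be the set of times strictly between $H_{m-1}$ and $H_{m+1}$, where $I_{m_0-1}$ and $I_{m_0}$ start at $t=1$.

Both rates start at 1, and the observer's rate does not change during a round. If the mover enters round $m$ with rate $\theta_m$, its rate in stage $(m,i)$ is $S_{m,i}/d_{m,i}$, where
$$S_{m,i}=\theta_m\,d_{m,1}\,q_m^{-(i-1)}.$$
The *learning time* of a set $J$ of iterations for population $k$ is $\sum_{t\in J}\eta^k_t$. Thus $S_{m,i}$ is the mover's learning time in stage $(m,i)$.

**Lemma 3** (Properties of the schedule). *If $N_{m_0-1}$ is large enough, then:*

*(i) The rates are non-increasing, $\eta^k_t=t^{-\alpha_k+o(1)}$, and $S_{m,i}\ge m^8$ for all $m,i$.*

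*(ii) For the mover of round $m$, the part of $I_m$ before round $m$ has learning time at most $Cm^{-8}S_{m,1}$. For $i<2n_m$, the part of $I_m$ after stage $(m,i)$ has learning time at most $Cm^{-8}S_{m,i}$.*

*(iii) For the observer of round $m$, the hold $H_m$ has learning time $m^8S_{m+1,1}$. Each of $I_{m-1}$ and $I_{m+1}$ has learning time at most $2S_{m+1,1}$.*

*(iv) The union of the holds has asymptotic density one.*

*Proof.* The rates are non-increasing because $d_{m,i}/d_{m,i+1}\le m^{20}\le q_m$. We have $\theta_{m+2}=S_{m,2n_m}/N_m$, and therefore
$$\log\frac{\theta_m}{\theta_{m+2}}=\alpha_{k(m)}m^5+O(m^4\log m),\qquad\log\frac{N_{m+1}}{N_{m-1}}=m^5+O(m^4).\tag{6}$$
Summing shows that, for $t$ in round $m$,
$$\log t\sim\frac{m^6}{12},\qquad\log\eta_t^k\sim-\alpha_k\frac{m^6}{12},\qquad\log S_{m,2n_m}\sim(1-\alpha_{k(m)})\frac{m^6}{12}.$$
Hence $S_{m,i}\ge m^8$ for all but finitely many $m$. Increasing $N_{m_0-1}$ scales every $S_{m,i}$ and leaves every $\theta_m$ unchanged, so it removes the exceptions. This proves (i).

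The part of $I_m$ before round $m$ has at most $(m-1)^4N_{m-1}$ iterations, at rate $\theta_m$. The part after round $m$ has at most $Cm^{16}N_m$ iterations, at rate $S_{m,2n_m}/N_m$. Together with $q_m\ge m^{24}$, this gives (ii). It also shows that the mover's learning time in $I_m$ is at most $2S_{m,1}$.

The observer's learning time in $H_m$ is $\theta_{m+1}m^{20}N_m=m^8S_{m+1,1}$. By (6), $S_{m-1,1}\le S_{m+1,1}$ for $m>m_0$. The initial interval $I_{m_0-1}$ has learning time at most $m_0^{16}N_{m_0-1}\le S_{m_0+1,1}$. This proves (iii).

Finally, at most $Cm^{-4}|H_m|$ iterations separate $H_m$ from $H_{m+1}$, which gives (iv). ∎

### C. Discounted regret bounds

Let $\hat x^k_t$ be the plan of population $k$ at time $t$. Call a sequence $(x_t)$ in $\Delta\times\Delta$ *admissible* if
$$\|x^k_t-\hat x^k_t\|\le(2C_1+5)m^{-4}\qquad\text{for }k=1,2\text{ and all }t\text{ in round }m.$$
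For an admissible sequence, $\rho_t=\rho(x_t)$ is within $Cm^{-4}$ of $r_{m,i}$ throughout stage $(m,i)$.

Fix an admissible sequence and a population $k$, and omit the superscript $k$. Let $z_0,z_1,\dots$ be the successive values of $\hat x_t$, and let $t_l$ be the first time at which $\hat x_t=z_l$. For $z\in\Delta$, define
$$U(z,t)=\sum_{\tau<t}\eta_\tau\langle\rho_\tau,z-\hat x_\tau\rangle,\qquad G_l(t)=U(z_l,t)-U(z_l,t_l).$$
Thus $-U(z,t)$ is the discounted regret of the plans with respect to $z$. Note that $G_l(t)=0$ whenever $\hat x_t=z_l$.

In the next two proofs, "hold" means a hold in which $k$ is the observer. These holds alternate with the intervals $I_m$ for which $k(m)=k$, and together they partition time.

**Lemma 4** (Past and future plans). *Suppose that $\hat x_t=z_j$ and $|l-j|\ge2$. If $\max(t,t_l)$ lies in round $p$, then $G_l(t)\ge cp^2$. Consequently, if $t$ lies in round $m$,*
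$$\sum_{l:\,|l-j|\ge2}e^{-G_l(t)}\le m^{-4}.$$

*Proof.* Let $J=[\min(t,t_l),\max(t,t_l))$. Then
$$G_l(t)=\sum_{\tau\in J}\eta_\tau a_\tau,\qquad a_\tau=\langle\rho_\tau,z-z'\rangle,$$
where $z$ is the earlier and $z'$ the later of the two plans $z_l$ and $\hat x_\tau$. Always $|a_\tau|\le C$. We need two sharper estimates.

First, if $\tau$ lies in a hold $H_m$ and $\hat x_\tau\ne z_l$, then
$$a_\tau\ge cm^{-7}.\tag{7}$$
To see this, let $h=(z-z')[k]$. Since $\rho_\tau=R_m\nu_k+O(m^{-4})$, we have $a_\tau\ge h/3-Cm^{-4}\|z-z'\|$. The steps from $z$ to $z'$ include one from round $m-1$ or $m+1$, so $h\ge(m+1)^{-7}$. If all these steps belong to rounds up to $m+1$, then (4) gives $\|z-z'\|\le C_1(m+1)^3h$. Otherwise they include all of round $m+1$, so $h\ge2(m+1)^{-3}$ and $\|z-z'\|\le(m+1)^3h$. In both cases $a_\tau\ge h(1/3-C/m)$, which proves (7).

Second, let $\tau$ lie in a stage $(m,i)$ in which $k$ is the mover. If $z_l$ is the plan just before $\hat x_\tau$, or the plan of a later stage of round $m$, then
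$$a_\tau\ge cm^{-6}.\tag{8}$$
Write $r=r_{m,i}$ and $\rho_\tau=r+\varepsilon$, with $\|\varepsilon\|\le Cm^{-4}$. For the preceding plan, put $r'=r_{m,i-1}$. Then
$$a_\tau=\langle r+\varepsilon,r'-r\rangle=\tfrac12(\|r'\|^2-\|r\|^2)+O(m^{-8}).$$
For the plan of stage $(m,i')$ with $i'>i$, put $r'=r_{m,i'}$. Then
$$a_\tau=\langle r+\varepsilon,r-r'\rangle=\tfrac12\big(\|r\|^2-\|r'\|^2+\|r-r'+\varepsilon\|^2-\|\varepsilon\|^2\big).$$
Both cases of (8) now follow from (4).

The times with $\hat x_\tau=z_l$ contribute zero, so we delete them from $J$. What remains is $J=[t_{l+1},t)$ if $l<j$, and $J=[t,t_l)$ if $l>j$. Estimate (7) applies at every hold time in this interval.

*Case 1: $J$ contains a complete hold.* Every interval $I_m$ of the partition that meets $J$ is then adjacent to a hold contained in $J$. By (7) and Lemma 3(iii), such a hold $H_m$ contributes at least $cmS_{m+1,1}$, and its two neighbors contribute at least $-CS_{m+1,1}$. The balance is at least $cm^2$. Incomplete holds contribute non-negatively, and the last complete hold has $m\ge p-2$. Hence $G_l(t)\ge cp^2$.

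*Case 2: $J$ contains no complete hold.* Since $|l-j|\ge2$, the interval $J$ contains the entire period spent at $z_{l+1}$ if $l<j$, or at $z_{l-1}$ if $l>j$. This period must be a single stage $(m,i)$ with $i<2n_m$, because the last plan of a round is kept through the next hold. It follows that $J\subset H_{m-1}\cup I_m\cup H_{m+1}$ and $p\le m+1$. The holds again contribute non-negatively.

If $l<j$, then $J$ begins with stage $(m,i)$, which contributes at least $cm^{-6}S_{m,i}$ by (8). By Lemma 3(ii), the rest of $J\cap I_m$ contributes at least $-Cm^{-8}S_{m,i}$.

If $l>j$, then $J$ ends with stage $(m,i)$, and (8) holds at all times of $J$ in round $m$. If $J$ starts before this round, it contains all of stage $(m,1)$. That stage contributes at least $cm^{-6}S_{m,1}$, while the earlier part of $I_m$ contributes at least $-Cm^{-8}S_{m,1}$.

In either situation, $G_l(t)\ge cm^{-6}S_{m,i}\ge cp^2$.

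Finally, at most $Cp^5$ plans appear by the end of round $p$, and $\sum_{p\ge m}Cp^5e^{-cp^2}\le m^{-4}$ for $m\ge m_0$. ∎

**Lemma 5** (Distributions that use the avoided link). *For every $\kappa>0$ there is a constant $C(\kappa)$, which may depend on the schedule but not on the admissible sequence, such that*
$$U(z,t)\ge m-C(\kappa)$$
*whenever $z\in\Delta$, $z[k]\ge\kappa$, and $t$ lies in round $m$.*

*Proof.* Recall that $\hat x_\tau[k]\to0$. On every sufficiently late hold $H_p$, we therefore have
$$\langle\rho_\tau,z-\hat x_\tau\rangle\ge R_p(\kappa-\hat x_\tau[k])-Cp^{-4}\ge\kappa/4.$$
An incomplete late hold contributes non-negatively. By Lemma 3(iii), a complete late hold, together with any part of the following interval $I_{p+1}$, contributes at least $(\kappa p^8/4-C)S_{p+1,1}\ge p+2$. For large $m$, the last hold completed before $t$ is late and has $p\ge m-2$. The finitely many earlier times contribute a bounded amount. ∎

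### D. Non-convergence of $x_t$ and of its Cesàro means

**Theorem 1** (Non-convergence under heterogeneous learning rates). *Let $\alpha_1,\alpha_2\in(0,1)$ satisfy $\alpha_1+\alpha_2\ge1$. There exist non-increasing learning rates $\eta^k_t=t^{-\alpha_k+o(1)}$, a real-analytic, 1-strongly convex mirror map $\psi$ on $\Delta^\circ$, and initial distributions in $\Delta^\circ$, with the following property. In the four-link game, Algorithm 1 with $\psi_1=\psi_2=\psi$ satisfies $f(x_t)-f^*>1/25$ for all $t$, and*
$$\lim_{t\to\infty}f(x_t)-f^*=\frac1{24},\qquad\liminf_{t\to\infty}f\Big(\frac1t\sum_{\tau=1}^tx_\tau\Big)-f^*\ge\frac1{72}.$$

*Proof.* We use the Schauder–Tychonoff theorem [15]: a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. The admissible sequences form such a subset of $(\mathbb R^8)^{\mathbb N}$ with the product topology. To each of them we will associate a prior, and then a new sequence.

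*The prior.* Given an admissible sequence, put
$$w^k_l=\exp U^k(z^k_l,t^k_l)=\exp(-G^k_l(1)).$$
By Lemma 4 at $t=1$, the weights with $l\ge2$ are dominated by a fixed summable sequence. The first two weights are bounded. Hence $\sum_lw^k_l\le W$, with $W$ independent of the admissible sequence.

Choose $Y>0$ with $We^{C(1/3)-Y/4}\le1$. Let $\zeta_1,\zeta_2,\dots$ be dense in $\Delta^\circ$, with $\zeta_1$ the uniform distribution, and let $\kappa_i$ be the smallest coordinate of $\zeta_i$. Define
$$\mu=\sum_{k=1}^2\sum_{l\ge0}w^k_l\,e^{Yz^k_l[k]}\,\delta_{z^k_l}+\sum_{i\ge1}2^{-i}e^{-C(\kappa_i)}\,\delta_{\zeta_i}.$$
This is a finite measure with support $\Delta$. With $M$ as in Lemma 1, define the new sequence by
$$\tilde x^k_t=M(-y^k_t),\qquad y^k_t=Ye_k+\sum_{\tau<t}\eta^k_\tau\rho_\tau.\tag{9}$$

*The new sequence is admissible.* Fix $k$ and a time $t$ in round $m$, with $\hat x_t^k=z^k_j$. The point $\tilde x^k_t$ is a weighted average of the atoms of $\mu$. Multiply all its weights by the common factor $\exp\sum_{\tau<t}\eta^k_\tau\langle\rho_\tau,\hat x^k_\tau\rangle$. The resulting weights are as follows.

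- The plan $z^k_l$ has weight $e^{-G^k_l(t)}$. This equals 1 for $l=j$. By Lemma 4, the plans with $|l-j|\ge2$ have total weight at most $m^{-4}$.
- A plan $z=z^{3-k}_l$ of the other population has weight $w^{3-k}_l\exp\big(Y(z[3-k]-z[k])-U^k(z,t)\big)$. By (5), Lemma 5 and the choice of $Y$, these weights total at most $e^{-m}$.
- By Lemma 5, the atom $\zeta_i$ has weight at most $2^{-i}e^{-m}$.

The plans adjacent to $z^k_j$ are within $2C_1m^{-4}$ of it. All atoms other than $z_j^k$ and these neighbors have total weight at most $3m^{-4}$, and $\Delta$ has diameter $\sqrt2$. Thus $\|\tilde x^k_t-\hat x^k_t\|\le(2C_1+5)m^{-4}$.

*The fixed point.* For fixed $t$, each weight above is a continuous function of finitely many terms of the admissible sequence. By Lemmas 4 and 5, the series of weights converges uniformly over admissible sequences, and its sum is at least 1. So the map $(x_t)\mapsto(\tilde x_t)$ is continuous, and it has a fixed point $(x_t)$. Let $\psi$ be the mirror map given by Lemma 1 for the corresponding prior. By (2) and (9), the sequence $(x_t)$ satisfies (3). It is therefore a trajectory of Algorithm 1.

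*The potential.* The statements about $f(x_t)$ follow from (2), admissibility, and the fact that $\|r_{m,i}\|^2$ decreases to $1/12$. On every hold $H_m$ we have $\rho_t[1]+\rho_t[2]=\frac16+O(1/m)$. By Lemma 3(iv), the average imbalance $\bar\rho_t$ satisfies $\bar\rho_t[1]+\bar\rho_t[2]\to\frac16$, and hence $\bar\rho_t[3]+\bar\rho_t[4]\to-\frac16$. This gives $\liminf\frac12\|\bar\rho_t\|^2\ge\frac1{72}$. ∎

These rates satisfy $\eta^k_t\to0$ and $t\eta^k_t\to\infty$. So, for the mirror maps of Definition 1, the boundedness hypothesis in Theorem 2 of [12] cannot be removed. The uniform equilibrium is at finite divergence from both initial distributions, so the hypothesis of identical rates in Theorem 1 of [12] cannot be removed either.

The map $\psi$ is unbounded. Indeed, let $z^k_l$ be the plan of a stage $(m,i)$ with $k=k(m)$ and $i<2n_m$. At $t=t^k_l$, the preceding plan has weight 1 and the next plan has weight at most 1, by (8). So the weights in the proof sum to at most 4. Taking $\xi=-y^k_t$ in the definition of $\psi$ gives $\psi(z^k_l)\ge G^k_l(1)-Y-\log4$, which tends to infinity by Lemma 4.

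### E. A lower bound for the Hedge algorithm

When the populations run Hedge with common vanishing, non-summable rates, the usual regret bound gives a convergence rate that depends only on the rates, the range of the losses, and the initial KL divergence from an equilibrium. No such bound exists for the rates of Theorem 1. We state this for congestion games, in which strategies are prescribed sets of edges rather than all paths of a graph.

**Corollary 1** (No rate in terms of the initial divergence). *For the rates of Theorem 1, there is $D<\infty$ such that for every $T$ there are a finite two-population affine congestion game, an equilibrium $\pi^*$, and initial distributions $\pi_1^k$ of full support, such that:*

*(i) Every strategy loss lies in $[1,3]$ and is 1-Lipschitz for the $\ell_1$ norm.*

*(ii) $\mathrm{KL}(\pi^{*k}\,\|\,\pi^k_1)\le D$ for $k=1,2$.*

*(iii) The Hedge iterates have potential gap greater than $1/25$ for all $t\le T$.*

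*Proof.* In (9), population $k$ runs Hedge on the atoms of $\mu$, where atom $z$ has loss $\langle\ell^k(x_t),z\rangle$. Keep finitely many atoms, including $\zeta_1$, and renormalize the initial weights. Round the atoms to points of $\Delta$ with a common denominator $Q$ divisible by 4, leaving $\zeta_1$ unchanged. By induction on $t$, the first $T$ imbalances converge to those of Theorem 1 as more atoms are kept and the rounding error tends to zero. So the strict bound $1/25$ persists.

Replace link $e$ by edges $(e,s)$, $s\in\mathbb Z_Q$, each with loss $(1+\phi)/Q$. Replace atom $z$ by $Q$ strategies $(z,s)$ that share its weight equally. Strategy $(z,s)$ uses the edges $(e,s+1),\dots,(e,s+Qz[e])$ for each $e$. It has $Q$ edges in total, which gives (i).

Hedge preserves the cyclic symmetry. Under that symmetry, every copy of link $e$ carries the load of $e$, so the losses and the potential are unchanged. The uniform distribution on the copies of $\zeta_1$ is an equilibrium, and (iii) follows. Its divergence from $\pi^k_1$ is minus the logarithm of the initial weight of $\zeta_1$. Truncation only increases that weight, which gives (ii). ∎

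In this corollary the number of strategies grows with $T$, and the initial distributions are not uniform.

## IV. SHARPNESS OF THE CONDITIONS ON THE LEARNING RATES

We now show that Theorem 1 needs both the inequality $\alpha_1+\alpha_2\ge1$ and the factors $t^{o(1)}$. Case (i) below is the discounting argument of [12, Lemma 2], combined with the standard descent inequality (see [3]).

**Theorem 2** (Convergence for every mirror map). *Consider Algorithm 1 in any routing game, with any mirror maps and non-increasing, vanishing rates. Then $f(x_t)\to f^*$ under either of the following conditions:*

*(i) There is a positive, non-summable sequence $(\gamma_t)$ such that $\gamma_t/\eta^k_t$ is non-increasing for every $k$. This holds in particular if $\sum_t\prod_k\eta^k_t=\infty$.*

*(ii) For every $k$, $\eta^k_t=\Theta(t^{-\alpha_k})$ with $\alpha_k\in(0,1)$.*

*Proof.* Write $D_k(z,x)=D_{\psi_k}(z^k,x^k)$ and $E_t(z)=\sum_kD_k(z,x_t)/\eta^k_t$. For interior $z$, equation (3) gives
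$$\eta^k_t\langle\ell^k(x_t),x^k_{t+1}-z^k\rangle=D_k(z,x_t)-D_k(z,x_{t+1})-D_k(x_{t+1},x_t).$$
For large $t$, strong convexity and (1) give $B(x_{t+1},x_t)\le\sum_kD_k(x_{t+1},x_t)/\eta^k_t$. Combining the two,
$$f(x_{t+1})-f(z)+B(z,x_t)\le\sum_k\frac{D_k(z,x_t)-D_k(z,x_{t+1})}{\eta^k_t}.$$
Taking $z=x_t$ shows that $f(x_t)$ is eventually non-increasing, with some limit $f_\infty$. If every $\gamma_t/\eta^k_t$ is non-increasing, summation gives, for all large $a<b$,
$$\sum_{t=a}^{b-1}\gamma_t\big(f(x_{t+1})-f(z)+B(z,x_t)\big)+\gamma_bE_b(z)\le\gamma_aE_a(z).\tag{10}$$

Suppose that $f_\infty>f^*$, and fix an interior $z$ with $f(z)<f_\infty$. Under (i), the left side of (10) tends to infinity with $b$, a contradiction.

Under (ii), take $\gamma_t=\prod_k\eta^k_t$. Let $b=Qa$ for a fixed integer $Q\ge2$, and let $a\to\infty$. On $[a,b]$ the rates vary by bounded factors, and $f(x_a)-f(x_b)\to0$. So (10), applied with $x_a$ in place of $z$, yields
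$$\sum_{t=a}^{b-1}B(x_a,x_t)=o(a),\qquad E_b(x_a)=o(a).$$
By (1) and the Cauchy–Schwarz inequality, $\sum_{t=a}^{b-1}\|\ell(x_t)-\ell(x_a)\|=o(a)$. Next, (3) gives the identity
$$D_k(z,x_b)=D_k(z,x_a)+D_k(x_a,x_b)-\sum_{t=a}^{b-1}\eta^k_t\langle\ell^k(x_t),x^k_a-z^k\rangle.$$
Divide by $\sigma_k=\sum_{t=a}^{b-1}\eta^k_t$ and sum over $k$. Since $\langle\ell(x_a),x_a-z\rangle\ge f(x_a)-f(z)>0$, we obtain
$$\sum_k\frac{D_k(z,x_b)}{\sigma_k}\le\sum_k\frac{D_k(z,x_a)}{\sigma_k}+o(1).$$
We have $\sigma_k=\Theta(b^{1-\alpha_k})$, with constants independent of $Q$. Hence $v_t=E_t(z)/t$ satisfies
$$v_{Qa}\le C'Q^{\max_k\alpha_k-1}v_a+o(1),$$
with $C'$ independent of $Q$. Choose $Q$ so that the coefficient of $v_a$ is at most $1/2$. Then $v_a\to0$ along the powers of $Q$. But (10) also gives $f_\infty-f(z)=O(v_a)$, a contradiction. ∎

If $\eta^k_t=t^{-\alpha_k+o(1)}$ and $\alpha_1+\alpha_2<1$, then $\sum_t\eta^1_t\eta^2_t=\infty$. Theorems 1 and 2 therefore give an exact threshold.

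**Corollary 2** (Threshold for two populations). *Let $\alpha_1,\alpha_2\in(0,1)$. Algorithm 1 converges to the set of Nash equilibria for all two-population routing games, all mirror maps, all interior initial distributions and all non-increasing rates $\eta^k_t=t^{-\alpha_k+o(1)}$ if and only if $\alpha_1+\alpha_2<1$.*

## V. CONCLUSION

We showed that a convex potential and non-increasing, vanishing, non-summable learning rates do not guarantee convergence of heterogeneous mirror descent. On four identical links, two populations with the same mirror map can pass an excess load back and forth forever, while the potential decreases to a suboptimal value. For rates $t^{-\alpha_k+o(1)}$ with $\alpha_k\in(0,1)$, this is possible exactly when $\alpha_1+\alpha_2\ge1$.

The mirror map in the example is unbounded, and it is tuned to the rates and the initial distributions. We have not shown that the failure survives perturbations of these data. It also remains open whether $\sum_k\alpha_k=1$ is the exact threshold for more than two populations, and how slowly the factors $t^{o(1)}$ can grow in a non-convergent example.
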